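\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\tr{\mathop{\rm tr}\nolimits}
\def\Re{\mathop{\rm Re}\nolimits}
\def\e{{\rm e}}
\def\eye{{\rm i}}
\def\dif{{\rm d}}
\def\cC{{\cal C}}

\begin{document}

\title{The Number of Tapers Needed for Graphical Modelling with Singular Spectral Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spectral matrix estimated from $K$ tapers cannot be inverted when the number $p$ of channels exceeds $K$. We ask whether such estimates still reveal the conditional independence graph of the time series. We use the complex Gaussian model with independent frequency bands, and assume neither sparsity nor smoothness across bands. Under a moment condition, two tapers identify the graph for every $p$, while one taper does not. We then find how many bands are needed to detect an edge, when the conditioning channels have bounded condition number and all powers are bounded. For each size of the band-averaged partial cross-spectrum, outside a countable set, a Chebyshev formula gives an exact critical number $d$ of tapers. As $p$ grows, the number of bands needed is of order $\max\{1,p^{d-1}/K^d\}$ if $d\le K\le p$, and is exponential in $p$ if $2\le K<d$. If the edge is measured in mean square, so that its phase is unrestricted, the change from exponential to polynomial occurs between $2d-O(\log 2d)$ and $2d$ tapers. The lower bounds hold for all procedures, including those based on shrinkage.
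\end{abstract}

\begin{IEEEkeywords}
Graphical models, multitaper estimation, partial coherence, random matrix theory, singular spectral matrix.
\end{IEEEkeywords}

\section{Introduction}

The conditional independence graph of a stationary Gaussian $p$-vector-valued time series omits the edge $\{i,j\}$ exactly when entry $(i,j)$ of the spectral precision matrix $C(f)=S^{-1}(f)$ vanishes at all frequencies \cite{Dahlhaus}. An estimate $\hat S(f)$ built from $K$ tapers has rank at most $K$, and $K$ is tied to the bandwidth. An analyst who needs fine resolution is therefore often left with $K<p$. Walden and Schneider-Luftman \cite{WSL} addressed this with a Rao-Blackwell shrinkage estimator and with the random projection estimator of \cite{MTS}; see also \cite{BvS,SLW}. Their work raises a more basic question. Do singular spectral matrices contain the graph at all, and if so, how much data does it take to extract it? With $K$ held fixed, a longer record supplies more frequency bands. Each band brings its own unknown spectral matrix, so the problem is of Neyman--Scott type \cite{NS,KW}. We review the related literature first and then list our results.

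Classical edge tests invert $\hat S(f)$ and so need at least $p$ degrees of freedom at each frequency; see, e.g., \cite{WW}. Guarantees in the singular case have relied on structure, usually sparsity combined with smoothness in frequency \cite{Jung,KP,DKB}. A model of independent blocks with a common graph, like ours, is analysed in \cite{TAJ} for graphs of small degree. At the other extreme, conditional independence cannot be tested without restrictions on the distribution \cite{SP}.

The closest methodological work is that of Kong and Valiant \cite{KV}. For a single sample smaller than the dimension, they estimate explained variance by approximating an inverse with a polynomial and estimating each power without bias. Our polynomial test uses this idea. The Chebyshev extremal problem that we meet, for an atom at zero, is of the kind used by Wu and Yang \cite{WY} in estimating support size. Matching finitely many moments in this way gives our polynomial lower bound. The exponential lower bounds need a further ingredient, namely exact differential identities satisfied by the law of a rank-$K$ spectral matrix.

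Section~\ref{sec:model} sets out the Gaussian model, which is assumed throughout. It also defines the bounded class $\cC$ of spectral matrices used in all statements about numbers of bands. The results are these.
\begin{enumerate}
\item
Section~\ref{sec:two} shows that, under a moment condition, two tapers identify the graph for every $p$, and that one does not. For fixed $p$, an explicit two-taper test detects an edge of root mean square size $\rho$ from $\rho^{-4+o(1)}$ bands as $\rho\to0$. No fixed number of tapers gives a better exponent.
\item
Section~\ref{sec:poly} defines a critical number $d$ of tapers, for all $\rho$ outside a countable set. If $d\le K\le p$ and $p$ is large, the number of bands needed to detect a mean partial cross-spectrum of size $\rho$ has exact order $\max\{1,p^{d-1}/K^d\}$.
\item
Section~\ref{sec:exp} shows that if $2\le K<d$ this number is exponential in $p$. For the mean square alternative it is exponential when $2\le K\le 2d-O(\log 2d)$, and polynomial when $K\ge2d$.
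\end{enumerate}

\section{Spectral Matrix Estimation}\label{sec:model}

\subsection{The Model}

For bands $m=1,\ldots,M$, let $J_m$ be the $p\times K$ matrix of tapered vector Fourier transforms, and put $\hat S_m=J_mJ_m^H/K$. We assume that all $MK$ columns are independent, and that
\begin{equation}\label{eq:model}
\text{each column of } J_m \text{ has law } {\cal N}_p^C\{0,S_m\},
\end{equation}
with $S_m$ positive definite. Within one band this is the model of \cite{WSL}. It is exact for the discrete Fourier transform of a periodic stationary Gaussian series whose spectral matrix is constant on each of $M$ disjoint blocks of $K$ Fourier frequencies strictly between zero and Nyquist. For other series it is the customary approximation, whose error we do not study. No smoothness in $m$ is assumed, which expresses the requirement that the bands cannot be widened.

The law of $J_m$ given $\hat S_m$ does not involve $S_m$ \cite{Goodman}. Randomized procedures based on the $\hat S_m$ are thus equivalent to those based on the $J_m$, and we use the latter.

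\subsection{Partial Spectra}

Consider the edge $\{1,2\}$. Split a column of $J_m$ into $y$, its first two components, and $z$, the other $q=p-2$. Suppressing $m$, put
$$
B=S_{zz}^{-1/2}S_{zy},\qquad Q=B^HB,\qquad P=S_{yy}-Q .
$$
Here $Q$ is the part of $S_{yy}$ explained by the other channels. The partial spectral matrix $P$ is the inverse of the leading $2\times2$ block of $C=S^{-1}$. Hence $C_{12}=0$ if and only if $P_{12}=0$, and the partial coherence is $|P_{12}|^2/(P_{11}P_{22})$.

\begin{definition}
Given $\kappa>1$ and $r>0$, the class $\cC$ consists of the positive definite $S$ with
$$
I\preceq S_{zz}\preceq\kappa I,\qquad Q\preceq rI,\qquad P_{11}\le1,\quad P_{22}\le1 .
$$
\end{definition}

With all $S_m\in\cC$ and $0<\rho<1$, the hypotheses are
\begin{align*}
H_0&:\ P_{m,12}=0\ \text{ for all } m,\\
H_1&:\ \big|M^{-1}\textstyle\sum_m P_{m,12}\big|\ge\rho,\\
H_2&:\ M^{-1}\textstyle\sum_m|P_{m,12}|^2\ge\rho^2 .
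\end{align*}
The mean alternative $H_1$ also covers a known delay or other known phase pattern, which can be removed from the second row of $J_m$. The mean square alternative $H_2$ allows any phases. When the residual powers equal one, its left side is the average partial coherence.

\begin{definition}
For $i=1,2$, let $M_i=M_i(p,K,\rho)$ be the least $M$ for which some test of $H_0$ against $H_i$ has worst-case error probabilities summing to at most $1/2$. The test may depend on $\kappa,r$ and $\rho$.
\end{definition}

Since $H_1$ implies $H_2$, we have $M_1\le M_2$. Our upper bounds use only Chebyshev's inequality, so multiplying $M$ by $1/\alpha$ reduces the errors to $\alpha$.

For lower bounds we draw the $S_m$ independently from one of two laws $\Pi^-,\Pi^+$ on $\cC$, with $P_{12}=0$ under $\Pi^-$. Let $\delta$ be the total variation distance between the two resulting laws of a single $J_m$. The errors of any test then sum to at least
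\begin{equation}\label{eq:lecam}
1-M\delta-\Pr\nolimits_{\Pi^+}\{H_i\text{ fails}\}.
\end{equation}

We write $\Xi=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on $p$.

\section{Two Tapers}\label{sec:two}

\subsection{Identifiability}

Suppose the $S_m$ are drawn independently from a law $\Pi$ on the positive definite matrices, not necessarily in $\cC$. An unlimited supply of bands reveals the marginal law of $\hat S$. The graph of $\Pi$ has an edge $\{i,j\}$ when $\Pi\{C_{ij}\ne0\}>0$.

\begin{theorem}\label{th:ident}
Let $p\ge2$.
\begin{enumerate}
\item[(a)] Let $K\ge2$ and $\int(\det C)^K\dif\Pi<\infty$. Any $\Pi'$ giving the same law of $\hat S$ as $\Pi$ has the same graph. Indeed, the laws of each $2\times2$ principal block of $C$ under $\Pi$ and $\Pi'$ have the same null sets.
\item[(b)] Let $K=1$. There are two laws on $\cC$ with different graphs and the same law of $\hat S$. Moreover $M_2=\infty$ for $\rho\le1/10$.
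\end{enumerate}
\end{theorem}

\begin{proof}
(a) The law of $\hat S$ determines that of $J$, whose density is
$$
g(J)=\pi^{-pK}\int(\det C)^K\,\e^{-\tr\{CJJ^H\}}\dif\Pi .
$$
This is continuous and at most $g(0)<\infty$. Its counterpart $g'$ for $\Pi'$ is lower semicontinuous by Fatou's lemma, and equals $g$ almost everywhere. The open set $\{g'>g(0)\}$ is therefore empty. So $g'(0)<\infty$, whence $g'$ is continuous and $g'=g$ everywhere.

Take $J$ to vanish outside rows $i$ and $j$, and call these two rows $Y$. As $K\ge2$, the matrix $YY^H$ ranges over all nonnegative definite $2\times2$ matrices. Thus $g$ gives the Laplace transform of the $\{i,j\}$ block of $C$ under the finite measure $(\det C)^K\dif\Pi$. The transform determines the weighted law of the block, and the weight is strictly positive.

(b) Take $S_{zz}=I$ and $S_{zy}=0$. Under $\Pi^+$ let $P=(I+uu^H)/2$, with $u$ uniform on the unit sphere of $\mathbb C^2$. Under $\Pi^-$ let $P=(1+\upsilon)I/2$, with $\upsilon$ uniform on $[0,1]$. For fixed $a\in\mathbb C^2$, the variable $|u^Ha|^2$ has the law of $\upsilon\|a\|^2$ (Archimedes' theorem). Hence the characteristic functions $E\{\exp(-a^HPa)\}$ agree.

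Under $\Pi^+$, $|P_{12}|^2$ has the law of $\upsilon(1-\upsilon)/4$, which is at least $0.0225$ with probability $0.8$. By Markov's inequality, at least half the bands have this property with probability at least $0.6$, and then $H_2$ holds. Apply (\ref{eq:lecam}) with $\delta=0$.
\end{proof}

\subsection{A Two-Taper Test}

The proof of (a) in effect conditions on $z=0$. We can imitate this by giving most weight to the bands in which the other channels happen to be quiet.

\begin{theorem}\label{th:two}
Let $K\ge2$ and $\epsilon>0$. There is $c_1=c_1(\kappa,r,\epsilon)$ such that, for all $p\ge2$ and $0<\rho<1$,
$$
M_2\le \e^{c_1p}\rho^{-4-\epsilon}.
$$
Conversely, $M_2\ge c_2\rho^{-4}$ for $\rho\le1/2$, where $c_2=c_2(K)>0$.
\end{theorem}

\begin{proof}
For one column $(y,z)$ and $\xi>0$ put
$$
A(\xi)=\xi^{-q}\,\e^{-\|z\|^2/\xi}\,y_1\bar y_2 .
$$
The vector $y$ is $B^HS_{zz}^{-1/2}z$ plus independent noise of covariance $P$. Gaussian integration therefore gives $E\{A(\xi)\}=a(\xi)$, where
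$$
a(\xi)=\frac{[P+\xi B^H(\xi I+S_{zz})^{-1}B]_{12}}{\det(\xi I+S_{zz})}.
$$
This function is analytic for $|\xi|<1$. On $|\xi|=1/2$ it is bounded by $2^q(1+r)$, and $a(0)=P_{12}/\det S_{zz}$.

We extrapolate to zero. Define $\xi_0<1/8$ by $(8\xi_0)^{-\epsilon}=(4\e)^4$. Take the nodes $\xi_j=\xi_0(1+j/k)$, $0\le j<k$, with Lagrange weights $b_j$ at zero. Then
$$
\sum_j|b_j|\le\sum_j\frac{(2k)^{k-1}}{j!\,(k-1-j)!}\le(4\e)^k .
$$
Put $\hat A=\sum_jb_jA(\xi_j)$. Hermite's contour formula for the interpolation error, applied on $|\xi|=1/2$, gives
\begin{equation}\label{eq:bias}
|E\{\hat A\}-a(0)|\le2^q(1+r)(8\xi_0)^k .
\end{equation}
Also $E|\hat A|^2\le2(1+r)^2\xi_0^{-2q}(4\e)^{2k}$. Let $\sigma=\rho\kappa^{-q}$, and take the least $k$ for which the right side of (\ref{eq:bias}) is at most $\sigma/4$. Then $(4\e)^{4k}\lesssim(2^q/\sigma)^\epsilon$.

Compute $\hat A$ and $\hat A'$ from two different tapers, and average $\Re\{\hat A\,\overline{\hat A'}\}$ over the bands. The mean of this statistic is the average of $|E\{\hat A\}|^2$. It is at most $\sigma^2/16$ under $H_0$. Under $H_2$ it is at least $9\sigma^2/16$, by the triangle inequality in $\ell^2$. The variance is $\lesssim\xi_0^{-4q}(2^q/\sigma)^\epsilon/M$, with a constant depending only on $r$ and $\epsilon$. Chebyshev's inequality gives the upper bound.

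For the converse we use the standard random sign argument \cite{IS}. Take $S_{zz}=I$ and $S_{zy}=0$, and compare $P=I$ with $P=I\pm\rho\Xi$, the signs being independent and equally likely. The $\chi^2$ divergence for one band is
$$
\chi^2=\tfrac12[(1-\rho^2)^{-2K}+(1+\rho^2)^{-2K}]-1=O(\rho^4).
$$
Errors summing to at most $1/2$ require $(1+\chi^2)^M\ge2$.
\end{proof}

\begin{remark}
The whole graph can be recovered in this way. Suppose $I\preceq S_m\preceq\kappa I$ for all $m$, and every edge has average partial coherence at least $\gamma^2$. Dividing any chosen pair of channels by $\kappa^{1/2}$ puts us in $\cC$, with $r=1$ and $\rho=\gamma/\kappa$. By a union bound over pairs, two tapers and $\e^{O(p)}\gamma^{-4-\epsilon}/\alpha$ bands give the correct graph with probability at least $1-\alpha$.
\end{remark}

\section{The Polynomial Regime}\label{sec:poly}

We next ask how many tapers remove the factor $\e^{c_1p}$. With $T_j$ the Chebyshev polynomial of degree $j$, define
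\begin{equation}\label{eq:rho}
\tau_j=T_j\Big(\frac{\kappa+1}{\kappa-1}\Big),\qquad
\rho_j=\frac{2r}{1+\tau_{j-1}}\quad(j\ge1),
\end{equation}
and $\rho_0=\infty$. The $\rho_j$ decrease strictly to zero.

\begin{definition}
If $\rho$ is not one of the $\rho_j$, the critical number of tapers is the integer $d\ge1$ with $\rho_d<\rho<\rho_{d-1}$.
\end{definition}

\begin{theorem}\label{th:poly}
Let $0<\rho<1$ have critical number $d$. For all sufficiently large $p$ and all $d\le K\le p$,
$$
M_1\asymp\max\{1,\;p^{d-1}/K^d\}.
$$
If $K\ge2d$, then $M_2\lesssim p^{2d-2}$. The constants depend only on $\kappa,r$ and $\rho$.
\end{theorem}

\begin{proof}
The lower bound is trivial for $d=1$, and otherwise is Lemma~\ref{lem:fisher} of the Appendix. For the upper bounds let
$$
h(t)=\frac{1+T_{d-1}\big(\frac{\kappa+1-2t}{\kappa-1}\big)}{1+\tau_{d-1}}
=\sum_{j=0}^{d-1}h_jt^j .
$$
Then $h(0)=1$ and $0\le h\le\rho_d/r$ on $[1,\kappa]$. So the eigenvalues of the $2\times2$ matrix $B^Hh(S_{zz})B$ lie in $[0,\rho_d]$, and its off-diagonal entry has modulus at most $\rho_d/2$. Thus $\Gamma=[P+B^Hh(S_{zz})B]_{12}$ satisfies
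\begin{equation}\label{eq:approx}
|\Gamma-P_{12}|\le\rho_d/2 .
\end{equation}
Since $h_0=1$, no inverse remains in $\Gamma$. With $D$ the projection onto the last $q$ coordinates,
$$
\Gamma=\sum_{j=0}^{d-1}h_j\,[S(DS)^j]_{12}.
$$

Take $d$ disjoint groups of $k=\lfloor K/d\rfloor$ tapers, and let $S+N_l$ be the spectral estimate from group $l$. Replacing the $l$th factor $S$ in each product by $S+N_l$ gives an unbiased estimator $\hat\Gamma$. For fixed vectors $u,v$,
\begin{align*}
E|u^HN_lv|^2&=(u^HSu)(v^HSv)/k,\\
E\|N_lv\|^2&=\tr\{S\}\,(v^HSv)/k,
\end{align*}
and $\|S\|\le2+r+\kappa$. Expand $\hat\Gamma-\Gamma$. In each term apply the first formula to the leftmost $N_l$, conditionally on the others, and then apply the second formula to the rest in turn. This gives
$$
E|\hat\Gamma-\Gamma|^2\lesssim k^{-1}(p/k)^{d-1}\lesssim p^{d-1}/K^d .
$$
By (\ref{eq:approx}), $|M^{-1}\sum_m\Gamma_m|$ is at most $\rho_d/2$ under $H_0$ and at least $\rho-\rho_d/2$ under $H_1$. We reject when $|M^{-1}\sum_m\hat\Gamma_m|>\rho/2$, and Chebyshev's inequality bounds $M_1$.

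If $K\ge2d$, form independent estimators $\hat\Gamma$ and $\hat\Gamma'$ from $d$ tapers each. Then $\Re\{\hat\Gamma\,\overline{\hat\Gamma'}\}$ has mean $|\Gamma|^2$ and variance $\lesssim p^{2d-2}$. The average of $|\Gamma_m|^2$ is at most $\rho_d^2/4$ under $H_0$ and at least $(\rho-\rho_d/2)^2$ under $H_2$. Thresholding the averaged statistic at $\rho^2/4$ bounds $M_2$.
\end{proof}

\section{Random Matrix Approach to the Exponential Regime}\label{sec:exp}

\subsection{Lower Bounds}

With fewer than $d$ tapers, $\hat\Gamma$ is unavailable. We now show that no other statistic can take its place.

\begin{theorem}\label{th:exp}
Fix $\kappa>1$, $r>0$, $K\ge2$ and $0<\rho<1$. In each of the following cases there is $c>0$ such that the bound holds for all sufficiently large $p$.
\begin{enumerate}
\item[(a)] If $\rho<\rho_K$, then $M_2\ge M_1\ge\e^{cp}$.
\item[(b)] If $\rho\le10^{-6}K^{-2}(1+\tau_{K-2}/r^2)^{-1/2}$, then $M_2\ge\e^{cp}$.
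\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:first} and~\ref{lem:second} of the Appendix supply laws $\Pi^\pm$ for (a) and (b) respectively. In each case $\delta\le\e^{-c'p}$ for some $c'>0$, and for every $M$ the alternative fails with probability at most $1/4$. By (\ref{eq:lecam}), errors summing to at most $1/2$ require $M\ge\e^{c'p}/4$.
\end{proof}

\begin{remark}
By Theorem~\ref{th:ident}, the two mixtures cannot coincide. We construct a signed measure on $\cC$ whose mixture is exactly zero, and whose negative part lies in $\{P_{12}=0\}$ apart from an exponentially small remainder. The remainder comes from atypical eigenvalue multiplicities of $S_{zz}$.
\end{remark}

\subsection{Choice of $K$}

\begin{corollary}
Fix $\kappa,r$ and $K$, and let $0<\rho<1$ have critical number $d$. There is $c_3=c_3(\kappa,r)>0$ such that, as $p\to\infty$,
\begin{align*}
\log M_1&\asymp p &&\text{if } 2\le K<d,\\
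M_1&\asymp p^{d-1} &&\text{if } K\ge d,\\
\log M_2&\asymp p &&\text{if } 2\le K\le2d-c_3\log(2d),\\
p^{d-1}\lesssim M_2&\lesssim p^{2d-2} &&\text{if } K\ge2d .
\end{align*}
\end{corollary}

\begin{proof}
Combine Theorems~\ref{th:two}--\ref{th:exp}. Only the third line needs comment, and it is vacuous if $d=1$. Let $\vartheta=(\sqrt\kappa+1)/(\sqrt\kappa-1)$, so that $\tau_j=(\vartheta^j+\vartheta^{-j})/2$. Then $\rho<\rho_{d-1}\le4r\vartheta^{2-d}$ and $\tau_{K-2}\le\vartheta^{K-2}$. For $K\le2d$, the condition of Theorem~\ref{th:exp}(b) therefore holds once
$$
\vartheta^{\,d-K/2}\ge4\cdot10^6\,\vartheta\,(1+r^2)^{1/2}(2d)^2 .
$$
Taking logarithms gives $c_3$.
\end{proof}

\subsection{Example}

Take $\kappa=9$ and $r=1$. Then (\ref{eq:rho}) gives $\rho_4\approx0.395$ and $\rho_5\approx0.221$. A mean partial cross-spectrum of $0.3$ thus has $d=5$. With five tapers it can be detected from order $p^4$ bands, and this order is necessary. With four tapers, every method needs exponentially many bands in the worst case. The critical number is five however large $p$ is.

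\section{Concluding Discussion}

In the model (\ref{eq:model}), edges can be detected without an invertible spectral estimate. Two tapers are enough in principle. On the class $\cC$, the number needed to avoid an exponential amount of data does not depend on the dimension. For fixed $\kappa$ and $r$, as $\rho\to0$, it is asymptotically $\log(1/\rho)/\log\vartheta$ for the mean alternative, and twice this for the mean square alternative. Shrinkage estimators are functions of the $\hat S_m$, so they cannot lower these numbers.

For the mean square alternative, a window of $O(\log 2d)$ values of $K$ is left undecided, as is the exact polynomial order. We have not determined the constant in the exponential rate, nor treated the boundary values $\rho=\rho_j$. Our tests are designed to establish orders of growth and take $\kappa$ and $r$ as known.

\appendix

\subsection{A unitarily invariant ensemble}

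For $\ell\ge2$, let $t_1<\cdots<t_\ell$ be the points of $[1,\kappa]$ at which $T_{\ell-1}((\kappa+1-2t)/(\kappa-1))$ takes the values $1,-1,1,\ldots$ in turn. For $\ell=1$ let $t_1=1$. The Lagrange weights at zero, $\omega_a=\prod_{b\ne a}t_b/(t_b-t_a)$, have signs $(-1)^{a-1}$. Applying them to the constant $1$ and to the Chebyshev polynomial gives
\begin{equation}\label{eq:omega}
\sum_{a\le\ell}\omega_a=1,\qquad\sum_{a\le\ell}|\omega_a|=\tau_{\ell-1}.
\end{equation}
We allow further distinct nodes $t_a\in[1,\kappa]$ with $a>\ell$.

The parameters of the ensemble are positive definite $2\times2$ matrices $P,\mu_1,\ldots,\mu_\ell$, and an integer $x_a\ge0$ for each node, with $\sum_ax_a=n=q-2\ell$. Let $G_0,\ldots,G_\ell$ be independent $2\times K$ standard complex Gaussian matrices, and put
$$
Y=P^{1/2}G_0+\sum_{a\le\ell}\mu_a^{1/2}G_a .
$$
Form the $q\times K$ matrix $Z$ by stacking the blocks $t_a^{1/2}G_a$, $1\le a\le\ell$, and, for each node, $x_a$ further rows $t_a^{1/2}g_{a,i}$. The $g_{a,i}$ are independent standard complex Gaussian rows. Let $J$ have $Y$ as its first two rows and $OZ$ as the rest, where $O$ is an independent Haar unitary matrix.

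Given $O$, the matrix $J$ follows (\ref{eq:model}). Its partial spectral matrix is $P$, its explained part is $Q=\sum_a\mu_a$, and the eigenvalues of $S_{zz}$ are nodes. Call $(P,\mu)$ \emph{admissible} if $P_{11},P_{22}\le1$ and $\sum_a\mu_a\preceq rI$. The ensemble is then a mixture over $\cC$.

By Haar invariance, the law of $J$ given $Y$ and $W=Z^HZ$ is free of the parameters. So it is enough to study $(Y,W)$. For a $K\times K$ matrix $\Theta\succeq0$ and a $K\times2$ matrix $\Phi$, write
$$
\Delta(t)=\det(I+t\Theta),\qquad U(t)=\Phi^H(I+t\Theta)^{-1}\Phi .
$$
Gaussian integration shows that the transform $\Psi=E\{\exp(-\tr\{\Theta W\}+2\eye\Re\tr\{Y\Phi\})\}$ is
\begin{equation}\label{eq:Psi}
\Psi=\e^{-\tr\{PU(0)\}}\prod_{a\le\ell}\frac{\e^{-\tr\{\mu_aU(t_a)\}}}{\Delta(t_a)^2}
\prod_a\Delta(t_a)^{-x_a}.
\end{equation}
The pair $(Y,Z)$ has a nonsingular covariance that is smooth in $(P,\mu)$. Derivatives of the law of $(Y,W)$ in these parameters are therefore finite signed measures. They are determined by their transforms, which are the corresponding derivatives of $\Psi$.

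One subfamily will be used twice. For $0<\rho'<\min\{1,\rho_\ell\}$ and $\epsilon>0$, let
\begin{equation}\label{eq:tube}
P=I+s\Xi,\qquad\mu_a=(\rho'|\omega_a|/2+2\epsilon)I+v_a\Xi,
\end{equation}
with $s\in\mathbb R$ and $v\in\mathbb R^\ell$. Put $u=v-(\rho'/2-s)\omega$. If $0\le s\le\rho'$ and $\|u\|\le\epsilon$, these matrices are positive definite, and (\ref{eq:omega}) gives
$$
\Big\|\sum_a\mu_a\Big\|\le\rho'(1+\tau_{\ell-1})/2+3\ell\epsilon .
$$
Since $\rho'<\rho_\ell$, they are admissible when $\epsilon$ is small.

\subsection{Result required for proof of Theorem~\ref{th:poly}}

\begin{lemma}\label{lem:fisher}
If $\ell\ge1$ and $\rho<\min\{1,\rho_\ell\}$, then $M_1\gtrsim p^\ell/K^{\ell+1}$ for large $p$, uniformly in $K$.
\end{lemma}

\begin{proof}
Use only the nodes $t_1,\ldots,t_\ell$, with $x_a\ge\lfloor n/\ell\rfloor$. In (\ref{eq:tube}) take $\rho'=\rho$ and $u=0$, and let $s$ run from $0$ to $\rho$. The endpoints satisfy $H_0$ and $H_1$ respectively. The interpolation error formula for $t\mapsto1/(1+t\theta)$ reads
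$$
1-\sum_a\frac{\omega_a}{1+t_a\theta}=\prod_a\frac{t_a\theta}{1+t_a\theta}.
$$
Calling this function $f(\theta)$, we obtain from (\ref{eq:Psi})
\begin{equation}\label{eq:dPsi}
\dif\Psi/\dif s=-\tr\{\Xi\,\Phi^Hf(\Theta)\Phi\}\,\Psi .
\end{equation}

Put $V=P^{-1/2}G_0$ and $N_a=I-x_a^{-1}\sum_ig_{a,i}^Hg_{a,i}$. Let $N=N_1\cdots N_\ell$ and
$$
\Lambda=\tr\{\Xi VNV^H\}-\tr\{\Xi P^{-1}\}\tr\{N\}.
$$
Weight the underlying Gaussian law by the exponential defining $\Psi$, and normalize. The weight factorizes over $G_0,\ldots,G_\ell$ and the rows $g_{a,i}$. The weighted mean of $N_a$ is $I-(I+t_a\Theta)^{-1}$, so that of $N$ is $f(\Theta)$. For fixed $N$, the weighted mean of $VNV^H$ is $P^{-1}\tr\{N\}-\Phi^HN\Phi$. Hence the weighted mean of $\Lambda$ is the factor multiplying $\Psi$ in (\ref{eq:dPsi}). By uniqueness of transforms,
$$
(\dif/\dif s)E\{\psi(Y,W)\}=E\{\psi(Y,W)\Lambda\}
$$
for every bounded measurable $\psi$.

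Without the weight, $E\{\Lambda\}=0$ and $E\{N_a^2\}=(K/x_a)I$. Therefore
\begin{align*}
E|\Lambda|^2&=\|P^{-1/2}\Xi P^{-1/2}\|_{\rm F}^2\;E\|N\|_{\rm F}^2\\
&\le\frac{2K}{(1-\rho)^2}\prod_a\frac K{x_a}\lesssim\frac{K^{\ell+1}}{p^\ell}.
\end{align*}
For $M$ independent bands, $\Lambda$ is replaced by a sum of $M$ independent copies. The rejection probability of any test thus has derivative at most $(ME|\Lambda|^2)^{1/2}$. It must rise by at least $1/2$ over $[0,\rho]$, which gives the result.
\end{proof}

\subsection{Results required for proof of Theorem~\ref{th:exp}}

From now on $K\ge2$ is fixed, and there are $K+1$ nodes in all. Let $\omega'_a$ be the Lagrange weights at zero for this full set. We define operators $L_0,\ldots,L_\ell$ in two cases.
\begin{itemize}
\item Case (a). Take $\ell=K$ and the coordinates (\ref{eq:tube}). Put $L_0=\partial/\partial s$ and $L_a=\partial/\partial v_a$.
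\item Case (b). Take $\ell=K-1$. For a Hermitian $2\times2$ variable let $\Box=\partial_{11}\partial_{22}-\frac14\nabla^2_{12}$, where $\nabla^2_{12}$ is the planar Laplacian in the off-diagonal entry. Let $L_0$ be $\Box$ in $P$, and let $L_a$ be $\Box$ in $\mu_a$.
\end{itemize}
Fix an event concerning $J$, and let $F_x(P,\mu)$ be its probability. Let $e_a$ denote the $a$th coordinate vector. The next lemma is where the number of tapers enters.

\begin{lemma}\label{lem:pde}
If all $x'_a\ge1$ and $\sum_ax'_a=n+1$, then in both cases
\begin{equation}\label{eq:pde}
\sum_{a=1}^{K+1}\omega'_aL_0F_{x'-e_a}=\sum_{a=1}^{\ell}\omega_aL_aF_{x'-e_a}.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to check this for $\Psi$. Lowering $x'_a$ by one multiplies (\ref{eq:Psi}) by $\Delta(t_a)$. With $t_0=0$, the operator $L_a$ multiplies it by $\sigma(t_a)$, where $\sigma(t)=-\tr\{\Xi U(t)\}$ in case (a) and $\sigma(t)=\det U(t)$ in case (b). We must therefore show that
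$$
\sigma(0)\sum_{a=1}^{K+1}\omega'_a\Delta(t_a)=\sum_{a=1}^\ell\omega_a\Delta(t_a)\sigma(t_a).
$$
The left side is $\sigma(0)$, because $\Delta$ has degree at most $K$ and $\Delta(0)=1$. The right side is also $\sigma(0)$, provided that $\Delta\sigma$ is a polynomial of degree at most $\ell-1$.

In case (a) this holds because $\Delta(t)(I+t\Theta)^{-1}$ is an adjugate, of degree at most $K-1$. In case (b), work in an eigenbasis of $\Theta$, with eigenvalues $\theta_k$. The Cauchy--Binet formula gives
$$
\Delta(t)\det U(t)=\sum_{i<j}|\det\Phi_{(i,j)}|^2\prod_{k\ne i,j}(1+t\theta_k),
$$
where $\Phi_{(i,j)}$ consists of rows $i$ and $j$ of $\Phi$. This has degree at most $K-2$.
\end{proof}

\begin{lemma}\label{lem:priors}
In either case, let $\varphi$ be an integrable function of the coordinates, not depending on $p$. Suppose that its support is a compact set of admissible points and that each $L_a\varphi$ is a finite signed measure. Suppose also that there is $0<\eta<1$ such that, whenever $|\lambda_a-1|\le\eta$ for $0\le a\le\ell$,
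\begin{equation}\label{eq:split}
-\Big(\lambda_0L_0-\sum_{a=1}^\ell\omega_a\lambda_aL_a\Big)\varphi=\nu^+_\lambda-\lambda_0\nu^- .
\end{equation}
Here $\nu_\lambda^+\ge0$, and $\nu^-\ge0$ is a fixed nonzero measure carried by $\{P_{12}=0\}$.

Then there is $c'>0$ such that, for large $p$, there are laws $\Pi^\pm$ on $\cC$ with $\delta\le\e^{-c'p}$. Under $\Pi^-$ we have $P_{12}=0$. Under $\Pi^+$ the law of $(P,\mu)$ is a mixture of the normalized measures $\nu_\lambda^+$.
\end{lemma}

\begin{proof}
Let $g_n$ be the multinomial law of $n$ trials with $K+1$ equally likely cells. Multiply (\ref{eq:pde}) by $g_{n+1}(x')$ and sum over all $x'$ with positive entries. This gives
\begin{equation}\label{eq:summed}
\sum_xg_n(x)\Big[\lambda_0(x)L_0-\sum_{a=1}^\ell\omega_a\lambda_a(x)L_a\Big]F_x=0 .
\end{equation}
Here, for $1\le a\le K+1$,
$$
\lambda_a(x)=\frac{n+1}{(K+1)(x_a+1)}
$$
if $x+e_a$ has positive entries, and $\lambda_a(x)=0$ otherwise. Also $\lambda_0=\sum_a\omega'_a\lambda_a$.

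Call $x$ typical if every $\lambda_a(x)$, including $\lambda_0(x)$, is within $\eta$ of one. Since $\sum_a\omega'_a=1$, Hoeffding's inequality shows that the atypical $x$ have exponentially small total probability. For all $x$ we have $|\lambda_a(x)|\lesssim n$.

Integrate (\ref{eq:summed}) against $\varphi$ and move the derivatives onto $\varphi$. All the $L_a$ have constant coefficients and are homogeneous of the same order, so only an overall sign arises. Since $0\le F_x\le1$, the atypical terms contribute $O(n\e^{-c''n})$ for some $c''>0$, uniformly over events. Hence
$$
\sum_{x\ \rm typical}g_n(x)\int F_x\,\dif\big(\nu^+_{\lambda(x)}-\lambda_0(x)\nu^-\big)=O(n\e^{-c''n}).
$$

The left side of (\ref{eq:split}) has total mass zero, since $\varphi$ has compact support. Thus $g_n(x)\nu^+_{\lambda(x)}$ and $g_n(x)\lambda_0(x)\nu^-$, taken over typical $x$, have the same total mass. This mass is bounded away from zero. Normalize both measures and adjoin the Haar matrix $O$ to obtain $\Pi^+$ and $\Pi^-$.
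\end{proof}

It remains to choose $\varphi$. In case (a) its support is a slowly narrowing tube.

\begin{lemma}\label{lem:first}
If $\rho<\min\{1,\rho_K\}$, the conclusion of Lemma~\ref{lem:priors} holds with $\Pr_{\Pi^+}\{H_1\text{ fails}\}\le1/4$ for every $M$.
\end{lemma}

\begin{proof}
Choose $\rho<\rho'<\min\{1,\rho_K\}$ and a small $\epsilon$. With $u$ as defined after (\ref{eq:tube}), let
$$
\varphi(s,v)=\mathbf 1\{0\le s\le\rho'\}\,\big(1-\epsilon s-\|u\|^2/\epsilon^2\big)_+ .
$$
The left side of (\ref{eq:split}) has three parts. On $s=0$ it is $-\lambda_0\varphi(0,v)\dif v$, which defines $\nu^-$. On $s=\rho'$ it is $\lambda_0\varphi(\rho',v)\dif v$. In between, it has density
$$
\lambda_0\epsilon+2\epsilon^{-2}\sum_a(\lambda_0-\lambda_a)\omega_au_a
$$
on $\{\varphi>0\}$, and zero elsewhere. With $\eta=\epsilon^2/(8\tau_{K-1})$, the second term has modulus at most $\epsilon/2$. The density then lies in $[0,2\epsilon]$, so Lemma~\ref{lem:priors} applies.

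Let $\beta$ be the volume of a ball of radius $\epsilon$ in $\mathbb R^K$. The total mass of $\nu^+_\lambda$ equals that of $\lambda_0\nu^-$, which is $2\lambda_0\beta/(K+2)\ge\beta/(K+2)$. The mass with $s<\rho'$ is at most $2\epsilon\beta$. So under $\Pi^+$ we have $0\le P_{12}\le\rho'$, and $P_{12}=\rho'$ except with probability at most $2(K+2)\epsilon$.

Apply Markov's inequality to $\rho'-M^{-1}\sum_mP_{m,12}$. It shows that $H_1$ fails with probability at most $2(K+2)\epsilon/(\rho'-\rho)$, which is below $1/4$ for small $\epsilon$.
\end{proof}

In case (b), $\varphi$ is a logarithmic potential in $P_{12}$.

\begin{lemma}\label{lem:second}
Under the condition of Theorem~\ref{th:exp}(b), the conclusion of Lemma~\ref{lem:priors} holds with $\Pr_{\Pi^+}\{H_2\text{ fails}\}\le1/4$ for every $M$.
\end{lemma}

\begin{proof}
Use the coordinates $\zeta=P_{12}\in\mathbb C$ and $w\in\mathbb R^{4K-2}$, where $P_{ii}=(3+w_i)/4$ for $i=1,2$, and
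$$
\mu_a=\frac r{4K}\begin{bmatrix}2+w_{a1}&w_{a3}+\eye w_{a4}\\ w_{a3}-\eye w_{a4}&2+w_{a2}\end{bmatrix}.
$$
All points with $\|w\|\le1$ and $|\zeta|<1/2$ are admissible. Take $\eta=1/3$, so that $\lambda_a/\lambda_0\le2$. The operator on the left of (\ref{eq:split}) is then $(\lambda_0/4)(\nabla^2_\zeta+{\cal D})$. Here ${\cal D}$ is a linear combination of second derivatives in $w$. By (\ref{eq:omega}), the absolute values of its coefficients sum to at most
$$
A=64+192K^2\tau_{K-2}/r^2 .
$$

Put $R=(8A)^{-1/2}<1/2$, $b=1-\|w\|^2$ and $\chi=|\zeta|^2/(Rb)^2$. Let $\Omega=\{b>0,\ 0<\chi<1\}$, and define
$$
\varphi=\chi-1-\log\chi\quad\text{on }\Omega,
$$
with $\varphi=0$ elsewhere. Both $\varphi$ and its gradient vanish at $\chi=1$. For fixed $w$ with $b>0$, the distribution $\nabla_\zeta^2\varphi$ therefore consists of the density $4/(Rb)^2$ on the disc $\chi<1$, and an atom of mass $-4\pi$ at $\zeta=0$.

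For fixed $\zeta\ne0$, $\varphi$ has compact support and a Lipschitz gradient in $w$. Using subscripts for derivatives in $w$, on $\Omega$ we have
$$
\varphi_{ij}=4\chi\frac{b_ib_j}{b^2}+2(1-\chi)\Big(\frac{b_{ij}}b-\frac{b_ib_j}{b^2}\Big).
$$
Since $|b_i|\le2$, $|b_{ij}|\le2$ and $b\le1$, it follows that $|\varphi_{ij}|\le16/b^2$. This bound is integrable over $\Omega$, whose sections in $\zeta$ have area $\pi R^2b^2$. Hence each $L_a\varphi$ is a finite measure, and $|{\cal D}\varphi|\le16A/b^2=2/(Rb)^2$.

So (\ref{eq:split}) holds, with $\nu^-=\pi\,\dif w$ on $\{\zeta=0,\ b>0\}$. The measure $\nu_\lambda^+$ is carried by $\Omega$, where its density is between $2$ and $6$ times $\lambda_0/(4R^2b^2)$. Lemma~\ref{lem:priors} applies.

After normalization, the pair $(w,\zeta/(Rb))$ has density at most $3$ relative to the uniform law on the unit ball times the unit disc. Under the uniform law, each of the events $|\zeta|/(Rb)<1/10$ and $b<1/(200K)$ has probability at most $1/100$. Thus under $\Pi^+$ we have $|\zeta|\ge R/(2000K)$ with probability at least $0.94$.

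By Markov's inequality, at least half the bands satisfy this bound with probability at least $0.88$. In that case $H_2$ holds, because
$$
\frac R{2000\sqrt2\,K}\ge\frac{10^{-6}}{K^2(1+\tau_{K-2}/r^2)^{1/2}}\ge\rho .
$$
\end{proof}

\end{document}
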